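# Order $d\,k^{1-1/d}$ Projections Are Necessary and Sufficient to Learn Gaussian Location Mixtures at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ Gaussians in $\mathbb R^d$ is identified by finitely many one-dimensional projections, and many estimators work through such projections. Identification does not guarantee the parametric rate $N^{-1/2}$. When components nearly coincide, two mixtures can be far closer along every chosen direction than they are in space. We determine how many directions the parametric rate requires. For identity covariances the answer is $\Theta(d\,k^{1-1/d})$, with absolute constants, for all $k\ge1$ and $d\ge2$. Almost every fixed design of that size attains the rate, with no assumption on separation or weights. With fewer directions the rate is polynomially slower, even if the directions are chosen adaptively and the weights are equal. For unknown covariances the answer is $\Theta(kd^2)$ whenever $k\le2^d$. For identity covariances and fixed designs in the plane it is $\sqrt{8k}$, up to an additive error below $3$.

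## 1 Introduction

Projecting onto lines is a standard way to turn a multivariate estimation problem into univariate ones (Cramér and Wold, 1936). It underlies the polynomial-time algorithms of Kalai et al. (2010) and Moitra and Valiant (2010) for Gaussian mixtures. Sometimes projections are the only data. In planar tomography each observation comes from one viewing angle. In a mixture of linear regressions each response shows one noisy projection of a latent coefficient vector (Hennig, 2000). The number of distinct directions is then a basic cost of the experiment.

Existing counts concern identification. Fraiman et al. (2024) show that $(2k-1)(d^2+d-2)/2+1$ lines in general position determine a $k$-component Gaussian mixture, and note that this count is not sharp. In the plane, $O(\log k\log\log k)$ generic directions determine a set of $k$ points (Matoušek et al., 2008), and hence an equal-weight location mixture with those means. These results leave the statistical question open: *how many directions are needed to estimate the mixture at the rate $N^{-1/2}$ that full observations allow?*

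The obstruction comes from nearly coincident components. As a cluster shrinks, the difference between two moment generating functions is dominated by one homogeneous polynomial. Each direction measures a single value of that polynomial. We show that the number of directions needed is governed by how many independent polynomials of one degree can arise in this way, and we determine that number.

**Key contributions.**

- (i) The threshold $\Theta(d\,k^{1-1/d})$ for location mixtures, for all $k$ and $d\ge 2$ (Theorem 1).
- (ii) The threshold $\Theta(kd^2)$ for unknown covariances when $k\le2^d$ (Theorem 1).
- (iii) A Lipschitz Cramér-Wold inequality for generic directions, uniform over all mixtures in the class (Proposition 1).
- (iv) A lower bound that covers adaptive and randomized learners (Proposition 3).
- (v) The planar threshold $\sqrt{8k}+O(1)$ for fixed designs (Theorem 2).

**Paper road-map.** Section 2 reviews earlier counts and the tools we borrow. Section 3 defines the problem and states the results. Section 4 gives a design rule and the limits of the analysis. Appendix A lists notation, and Appendix B contains the proofs.

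## 2 Related work

Rényi (1952) and Heppes (1956) showed that $k+1$ directions determine a planar measure with $k$ atoms. Matoušek et al. (2008) showed that $K$ generic directions determine planar sets of $2^{cK/\log K}$ points. Dym et al. (2025) place the count for $k$-point multisets in $\mathbb R^d$ between $\Omega(d\log k)$ and $k(d-1)+1$, and Lester and Sørensen (2026) study the same question. Fraiman et al. (2024) treat Gaussian mixtures, with statistical applications in Fraiman et al. (2025). Vandermeulen (2026) finds the optimal count $2k$ for identifying measures of rank at most $k$. Alpers (2026) uses ranks of catalecticant matrices to show that $(3+o(1))\sqrt k$ lattice directions determine a $k$-point lattice set. Our planar upper bound uses the same invariant, for generic directions and for limits of measures.

On the statistical side, Heinrich and Kahn (2018) and Wu and Yang (2020) obtain minimax lower bounds from shrinking clusters with matched moments. Our hard instances are of this kind. Doss et al. (2023) prove the parametric Hellinger rate for location mixtures from full observations, by comparing Hellinger distance with moment tensors. We know of no earlier determination of the number of directions that this rate requires.

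| Guarantee | Mixtures | Directions | Source |
|---|---|---|---|
| Identification | unknown covariances | $O(kd^2)$ | Fraiman et al. |
| Identification | location, equal weights | $\Omega(d\log k)$, $O(dk)$ | Dym et al. |
| Identification | the same, $d=2$, distinct means | $O(\log k\log\log k)$ | Matoušek et al. |
| Rate $N^{-1/2}$ | location | $\Theta(d\,k^{1-1/d})$ | Theorem 1 |
| Rate $N^{-1/2}$ | unknown covariances, $k\le2^d$ | $\Theta(kd^2)$ | Theorem 1 |
| Rate $N^{-1/2}$, fixed design | location, $d=2$ | $\sqrt{8k}+O(1)$ | Theorem 2 |

**Relative to classical algebraic tools.** Several ingredients come from elsewhere.

- (i) The lowest-order terms of a space of exponentials form the least space of de Boor and Ron (1990). Inequality (5) is a weak form of the growth bound of Macaulay (1927).
- (ii) Differentiating a hypersurface with respect to a generic point on it lowers its multiplicity there. This device is used by Ein and Lazarsfeld (1993) and Xu (1994).
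- (iii) Controlling an analytic family by the ideal of its Taylor coefficients follows Françoise and Yomdin (1997).
- (iv) Proposition 2 rests on a constant-factor substitute for the theorem of Alexander and Hirschowitz (1995). We prove it by a Harder-Narasimhan type argument. Taveira Blomenhofer and Casarotti (2023) also use group invariance to bound dimensions of secant varieties.

## 3 Formal analysis

Informally, a design fails when some possible leading term of a difference of mixtures vanishes in all of its directions. Section 3.1 shows that enough generic directions exclude this. Section 3.2 shows that with too few directions it cannot be avoided.

**Definition 1 (Mixture classes).** Fix $d\ge2$, $k\ge1$ and $R\ge2$. Consider mixtures $\sum_{a=1}^k w_a\,\mathcal N(\mu_a,\Sigma_a)$ with arbitrary probability weights and $|\mu_a|\le R$.

- The *location class* $\mathcal G_1$ has $\Sigma_a=I$.
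- The *general class* $\mathcal G_2$ has $R^{-1}I\preceq\Sigma_a\preceq RI$.

For $\mathcal G_\nu$, let $\mathcal Q$ be the space of real polynomials in $\xi\in\mathbb R^d$ of degree at most $\nu$ with no constant term. Its dimension $p$ is $d$ for $\nu=1$ and $d(d+3)/2$ for $\nu=2$. Put $n=kp$.

**Definition 2 (Direction counts).** In each of $N$ rounds a learner picks a unit vector $u$ and observes $u\cdot X$ for a fresh $X\sim P$. It uses at most $K$ distinct vectors and outputs a distribution $\hat P$. A sequence of learners has the *parametric rate* on $\mathcal G_\nu$ if
$$\sup_{P\in\mathcal G_\nu}\mathbb E\,\mathrm{TV}(\hat P,P)=O(N^{-1/2})\qquad(N\to\infty).$$
Let $K_{\rm ad}$ be the least $K$ for which this is possible when the directions may depend on $N$, on past observations and on internal randomness. Let $K_{\rm fix}$ be the least $K$ when one set of directions serves for all $N$. Clearly $K_{\rm ad}\le K_{\rm fix}$.

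**Definition 3 (Leading forms).** For a power series $f$ in $\xi$, let $f_i$ be its homogeneous part of degree $i$. Its *order* is the least $i$ with $f_i\ne0$. For a finite-dimensional space $\mathcal T$ of series, put
$$W_i(\mathcal T)=\{f_i:\ f\in\mathcal T\text{ has order at least }i\},\qquad h_i(\mathcal T)=\dim W_i(\mathcal T).$$
Then $\sum_{i\le r}h_i(\mathcal T)$ is the dimension of $\mathcal T$ after truncation at degree $r$. In particular, it is at most $\dim\mathcal T$.

### 3.1 Generic designs

Call $u_1,\dots,u_K$ *generic* if $u_j=v_j/|v_j|$, where the $dK$ coordinates of the $v_j$ are algebraically independent over $\mathbb Q$. Independent uniform directions are generic with probability one.

**Proposition 1 (Lipschitz Cramér-Wold inequality).** *Let $u_1,\dots,u_K$ be generic. Suppose that one of the following holds:*

- *(i) $\nu=2$ and $K+1>3n$;*
- *(ii) $\nu=1$ and $K+1>e\,(3n)^{1-1/d}$;*
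- *(iii) $\nu=1$, $d=2$ and $K+1>\sqrt{8k}$.*

*Then there are finite $r_0$ and $C$ such that all $P,P'\in\mathcal G_\nu$ satisfy*
$$\mathrm{TV}(P,P')\le C\max_{j\le K,\ i\le r_0}\big|\mathbb E_P(u_j\cdot X)^i-\mathbb E_{P'}(u_j\cdot X)^i\big|.\tag{1}$$

*Proof.* Appendix B.1.

**Corollary 1 (Parametric rate).** *Under the conditions of Proposition 1, the fixed design $u_1,\dots,u_K$ attains the parametric rate.*

*Proof.* Split the rounds evenly among the directions and compute the empirical versions of the moments in (1). Their largest error $Z$ satisfies $\mathbb EZ=O(N^{-1/2})$ uniformly, because moments of order $2r_0$ are bounded over the class. Let $\hat P\in\mathcal G_\nu$ minimize the largest deviation from these empirical moments. Its moments are within $2Z$ of the true ones, so (1) gives $\mathrm{TV}(\hat P,P)\le2CZ$. ∎

### 3.2 The limit of coincident components

**Proposition 2 (Many leading forms of one degree).** *For either class there are $q_1,\dots,q_k\in\mathcal Q$ and an integer $s$ with $1\le s\le dn^{1/d}-1$ such that $\mathcal T=\sum_a\mathcal Q\,e^{q_a}$ satisfies*
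$$h_s(\mathcal T)\ge n^{1-1/d}/9 .$$

*Proof.* Appendix B.2.

The space $\mathcal T$ describes first-order perturbations of an equal-weight mixture. After the mixture is shrunk, each direction reveals essentially one linear functional of $W_s(\mathcal T)$.

**Proposition 3 (Adaptive lower bound).** *Suppose $K<n^{1-1/d}/9$. There is $c>0$ such that, for all large $N$, every learner with $K$ directions satisfies*
$$\sup_{P\in\mathcal G_\nu}\mathbb E\,\mathrm{TV}(\hat P,P)\ge c\,N^{-1/2+1/(4dn^{1/d})}.$$
*The bound holds even if the supremum is restricted to equal weights.*

*Proof.* Appendix B.4.

### 3.3 The direction thresholds

**Theorem 1 (Directions needed for the parametric rate).** *Let $d\ge2$ and $k\ge1$.*

*(i) For the location class, where $n=kd$,*
$$\tfrac19\,n^{1-1/d}\le K_{\rm ad}\le K_{\rm fix}\le9\,n^{1-1/d}.$$
*Both counts are therefore $\Theta(d\,k^{1-1/d})$.*

*(ii) For the general class, where $n=kd(d+3)/2$,*
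$$\tfrac19\,n^{1-1/d}\le K_{\rm ad}\le K_{\rm fix}\le3n .$$
*If $k\le2^d$, both counts lie between $n/41$ and $3n$, and so are $\Theta(kd^2)$.*

*Proof.* Proposition 3 gives the lower bounds. Corollary 1 gives the upper bounds, with $K=\lfloor e(3n)^{1-1/d}\rfloor$ and $K=3n$ respectively. For the last statements, use $1\le d^{1/d}\le3/2$ in (i), and $n^{1/d}\le2\sqrt5$ when $k\le 2^d$ in (ii). ∎

**Theorem 2 (The plane).** *For the location class with $d=2$,*
$$\sqrt{8k}-3<K_{\rm fix}\le\sqrt{8k}.$$

*Proof.* Appendix B.5.

Well below the threshold, the loss in rate is severe.

**Proposition 4 (Rate under a small fixed design).** *Fix any $K\le k$ directions. Let $s$ be the least integer with $\binom{s+d-1}{d-1}>K$, and let $b=\lfloor k/K\rfloor$. Every learner confined to these directions has worst-case expected error $\Omega(N^{-s/(2b)})$ on $\mathcal G_1$. For $d=2$ this error is $\Omega(N^{-K^2/k})$.*

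*Proof.* Appendix B.5.

## 4 Discussion and conclusions

**Estimation can need far more directions than identification.** For equal-weight location mixtures in the plane, polylogarithmically many directions identify a set of $k$ means, while the parametric rate needs order $\sqrt k$. **Adaptivity saves at most a constant factor** for location mixtures, and for general mixtures with $k\le2^d$. **In high dimension the count matches the number of parameters.** Each projection reveals a whole univariate distribution, yet for $k\le2^d$ the number of directions must be proportional to $n$.

**What each claim rests on.** The upper bounds use the Hilbert basis theorem, the transfer principle for real closed fields, and Cartan's theorem on closed ideals. The planar results also use Sylvester's theorem and the Euler-Jacobi formula. The last four are stated where they are applied. The lower bounds in Theorem 1 use only linear algebra and standard information inequalities.

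**A design recipe.**

1. Count the mean and covariance parameters, $n=kp$.
2. Draw $\lfloor9n^{1-1/d}\rfloor$ uniform directions for a location mixture, or $3n$ for a general mixture. For a planar location mixture, $\lfloor\sqrt{8k}\rfloor$ suffice.
3. Divide the sample evenly among them.
4. Fit the projected moments of order at most $r_0$ by minimum distance.

**Limitations.** The constants in the direction counts are absolute. The quantities $r_0$ and $C$ in (1) are not explicit, and $C$ depends on $k$, $d$, $R$ and the directions. Our rates therefore describe the dependence on $N$ only, and we make no claim about running time. For unknown covariances the two bounds differ by a factor of order $k^{1/d}$, so we do not settle that class when $\log k$ is much larger than $d$. Below the threshold we prove lower bounds on the error but do not find the best exponent.

## A Appendix - notation reference

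| Symbol | Meaning |
|---|---|
| $d,\ k,\ N,\ K$ | dimension, components, observations, directions |
| $\nu$ | $1$ for the location class, $2$ for the general class |
| $\mathcal Q$ | polynomials of degree at most $\nu$ with no constant term |
| $p,\ n$ | $p=\dim\mathcal Q$ and $n=kp$ |
| $W_i,\ h_i$ | leading forms of degree $i$, and their dimension |
| $u_j,\ v_j$ | unit directions and their unnormalized representatives |
| $c,\ C$ | positive constants that do not depend on $N$ and may change between lines |

## B Appendix - proofs and detailed derivations

### B.1 Appendix - Proof of Proposition 1 (Lipschitz Cramér-Wold inequality)

Let $\theta$ collect the parameters of the pair $(P,P')$. It ranges over a compact semialgebraic set $\Theta$. Define
$$F_\theta(\xi)=e^{-|\xi|^2/2}\big(\mathbb E_Pe^{\xi\cdot X}-\mathbb E_{P'}e^{\xi\cdot X}\big)=\sum_{a=1}^{2k}c_a\,e^{q_a(\xi)}.$$
Here the $c_a$ are signed weights and $q_a(\xi)=\mu_a\cdot\xi+\frac12\xi^\top(\Sigma_a-I)\xi\in\mathcal Q$.

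The Taylor coefficients $m_\alpha(\theta)$ of $F_\theta$ are polynomials in $\theta$ with rational coefficients. By the Hilbert basis theorem, there is $r_0$ such that those with $|\alpha|\le r_0$ generate the ideal of all of them. Put
$$\Delta(\theta)=\max_{|\alpha|\le r_0}|m_\alpha(\theta)|,\qquad \delta(\theta)=\max_{j\le K,\ i\le r_0}|(F_\theta)_i(v_j)|.$$
Each $(F_\theta)_i(v_j)$ is a fixed linear combination of the moment differences in (1). So it suffices to prove $\mathrm{TV}(P,P')\le C\Delta$ and $\Delta\le C\delta$ on $\Theta$.

**Step 1: Total variation is at most $C\Delta$.** Let $\Omega$ be the convex open set of complex parameters with $\operatorname{Re}\Sigma_a\succ0$ for all $a$. The difference of the two densities at $x$ is
$$f_x(\theta)=(2\pi)^{-d}\int e^{-\mathrm i\xi\cdot x}\,e^{-|\xi|^2/2}F_\theta(\mathrm i\xi)\,d\xi .$$
This integral converges locally uniformly on $\Omega$, where it is given by the usual Gaussian formula. For a complex symmetric matrix, $\operatorname{Re}\Sigma\succ0$ implies $\operatorname{Re}\Sigma^{-1}\succ0$. Hence $|f_x(\theta)|\le Ce^{-c|x|^2}$ on each compact subset of $\Omega$.

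We use Cartan's theorem: on a convex open subset of $\mathbb C^m$, a finitely generated ideal of holomorphic functions is closed under locally uniform convergence (Hörmander, 1990, Chapters 6-7). Let $\mathcal I$ be the ideal generated on $\Omega$ by the $m_\alpha$ with $|\alpha|\le r_0$. It contains every $m_\alpha$. Being closed, it contains $\theta\mapsto F_\theta(\mathrm i\xi)$ for every $\xi$, and therefore every $f_x$.

The map $(g_\alpha)\mapsto\sum g_\alpha m_\alpha$ is a continuous surjection of Fréchet spaces onto $\mathcal I$, so it is open. Thus there are a compact $\Theta'\subset\Omega$ and a constant $C$ such that every $f\in\mathcal I$ has a representation with $\sup_\Theta|g_\alpha|\le C\sup_{\Theta'}|f|$. Applying this to $f_x$ gives
$$|f_x(\theta)|\le Ce^{-c|x|^2}\Delta(\theta)\qquad(\theta\in\Theta).$$
Integration over $x$ proves the claim.

**Step 2: A failure of $\Delta\le C\delta$ produces a form that vanishes on the design.** Suppose no such $C$ exists. Then the following first-order statement holds over $\mathbb R$: for every $\tau>0$ there is $\theta\in\Theta$ with $\delta(\theta)<\tau\Delta(\theta)$.

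Let $\mathbb K$ be the field of real Puiseux series in a positive infinitesimal $t$. This field is real closed, and first-order statements with real parameters transfer from $\mathbb R$ to any real closed extension (Basu et al., 2006, Chapter 2). Taking $\tau=t$, we obtain a parameter $\theta$ over $\mathbb K$ that satisfies the conditions defining $\Theta$, together with
$$\delta(\theta)<t\,\Delta(\theta).\tag{2}$$

Let $\mathcal O\subset\mathbb K$ be the ring of series with no negative powers of $t$. A bar denotes reduction, that is, taking the coefficient of $t^0$. The coordinates of $\theta$ are bounded by real numbers, so they lie in $\mathcal O$.

Let $\gamma$ be the lowest exponent of $t$ in $\Delta(\theta)$, and put $F=t^{-\gamma}F_\theta\in\mathbb K[[\xi]]$. Its coefficients of degree at most $r_0$ lie in $\mathcal O$, and at least one has nonzero reduction. All its other coefficients are $\mathcal O$-linear combinations of these. So $\bar F\in\mathbb R[[\xi]]$ is well defined and has some order $s\le r_0$. By (2), its leading form $G=\bar F_s$ satisfies
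$$G\ne0,\qquad G(v_1)=\dots=G(v_K)=0 .$$

**Step 3: A small space containing all derivations of $\bar F$.** Let $\mathcal T$ be the $\mathbb K$-span of the series $\xi^\alpha e^{q_a}$ with $|\alpha|\le\nu$ and $a\le2k$. Since $p\ge2$, its dimension is at most $2k(p+1)\le3n$.

Let $\bar{\mathcal T}$ consist of the reductions of those members of $\mathcal T$ whose coefficients all lie in $\mathcal O$. A nontrivial $\mathbb K$-linear relation among such members, multiplied by a suitable power of $t$, reduces to a nontrivial real relation. Hence $\dim_{\mathbb R}\bar{\mathcal T}\le3n$.

Let $D$ be a derivation of the field $\mathbb R$, that is, an additive map satisfying the product rule. Let it act on $\mathbb K$ and on $\mathbb K[[\xi]]$ coefficient by coefficient. It remains a derivation, preserves $\mathcal O$ and commutes with reduction. Moreover,
$$DF=t^{-\gamma}\sum_a(Dc_a+c_a\,Dq_a)\,e^{q_a}\in\mathcal T .$$
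So $D\bar F\in\bar{\mathcal T}$. This series has order at least $s$, and its part of degree $s$ is $DG$. Thus $G$ and every $DG$ lie in $W_s(\bar{\mathcal T})$.

**Step 4: Each generic direction contributes one dimension.** For each $j$, choose a partial derivative of $G$ of least order that does not vanish at $v_j$. Its order is positive, so we can write it as $\partial_{l_j}\partial^{\alpha_j}G$, where $\partial^{\alpha_j}G(v_j)=0$.

The coordinates of $v_1,\dots,v_K$ are algebraically independent, and derivations extend along field extensions in characteristic zero. So there is a derivation $D_j$ of $\mathbb R$ that sends coordinate $l_j$ of $v_j$ to $1$ and the other $dK-1$ coordinates to $0$. Apply $D_j$ to the identity $\partial^{\alpha_i}G(v_i)=0$. The product rule gives
$$\partial^{\alpha_i}(D_jG)(v_i)=\begin{cases}-\partial_{l_j}\partial^{\alpha_j}G(v_j)\ne0,&i=j,\\0,&i\ne j.\end{cases}$$
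The functionals $f\mapsto\partial^{\alpha_i}f(v_i)$ all vanish on the nonzero form $G$. Therefore
$$G,\ D_1G,\ \dots,\ D_KG\quad\text{are linearly independent.}\tag{3}$$
Writing $h_i=h_i(\bar{\mathcal T})$, we conclude that
$$K+1\le h_s\le3n .\tag{4}$$
This contradicts condition (i).

**Step 5: The location class.** Now the $q_a$ are linear, so $\mathcal T$ and $\bar{\mathcal T}$ are closed under partial differentiation. Hence $\partial_lW_i(\bar{\mathcal T})\subset W_{i-1}(\bar{\mathcal T})$.

Let $E_i$ be the set of exponents of lexicographically leading monomials of nonzero members of $W_i(\bar{\mathcal T})$. Then $|E_i|=h_i$. If $\alpha\in E_i$ and $\alpha_l>0$, differentiation shows that $\alpha-\mathbf e_l\in E_{i-1}$. Consequently
$$i\,h_i=\sum_{\alpha\in E_i}\sum_l\alpha_l\le\sum_{\beta\in E_{i-1}}\sum_l(\beta_l+1)=(i-1+d)\,h_{i-1}.\tag{5}$$
Summing over $1\le i\le s$ gives $s\,h_s\le d\sum_{i<s}h_i$. With $x=1+s/d$, it follows that
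$$x\,h_s\le\sum_{i\le s}h_i\le3n .$$
Also $x\,h_s\le x\binom{s+d-1}{d-1}=\binom{s+d}{d}\le(ex)^d$, so $x\ge(x\,h_s)^{1/d}/e$. Together with (4),
$$K+1\le h_s=\frac{x\,h_s}{x}\le e\,(x\,h_s)^{1-1/d}\le e\,(3n)^{1-1/d}.$$
This contradicts condition (ii).

**Step 6: The plane.** We use Sylvester's theorem (Iarrobino and Kanev, 1999, Section 1.3):

> For a nonzero real binary form $G$ of degree $s$, the ideal $\{g:g(\partial)G=0\}$ is generated by two coprime real forms $g_1,g_2$ of degrees $r_1\le r_2$, with $r_1+r_2=s+2$. The derivatives of $G$ of all orders, including $G$, span a space of dimension $r_1r_2$. Every form of degree $s$ annihilated by $g_1(\partial)$ and $g_2(\partial)$ is a multiple of $G$.

Form the reduction of the $\mathbb K$-span of the $e^{q_a}$ alone, as in Step 3. It has dimension at most $2k$, contains $\bar F$, and is closed under differentiation. So its leading forms include all derivatives of $G$. Thus $r_1^2\le r_1r_2\le2k$.

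Applying $D_j$ to $g_1(\partial)G=0$ gives $g_1(\partial)D_jG=-(D_jg_1)(\partial)G$. Hence $g_1(\partial)^2D_jG=0$.

On forms of degree $s$, the kernel of $g_1(\partial)^2$ has dimension at most $2r_1$. This is immediate if $s<2r_1$. Otherwise the operator maps onto the forms of degree $s-2r_1$, because it is the adjoint of multiplication by $g_1^2$, which is injective. By (3), $K+1\le2r_1\le\sqrt{8k}$. This contradicts condition (iii). ∎

### B.2 Appendix - Proof of Proposition 2 (Many leading forms of one degree)

Put $M_i=\binom{i+d}{d}-1$, and let $r$ be least with $M_r\ge n$. Since $M_\nu=p\le n$, we have $r\ge\nu$. Let $\mathcal M$ be the space of series with no constant term, truncated at degree $r$, and write $M=M_r$ for its dimension. For $q\in\mathcal Q$, the subspace $T_q=\mathcal Q\,e^q$ of $\mathcal M$ has dimension $p$, because multiplication by $e^q$ is invertible.

**Step 1: Some $T_q$ has small intersection with any given subspace.** For a subspace $V\subset\mathcal M$, let $f(V)=\min_q\dim(V\cap T_q)$. We claim that
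$$f(V)\le\frac pM\dim V.\tag{6}$$
The minimum is attained on a nonempty Zariski-open set of $q$, so one $q$ attains it for any four given subspaces. For each $q$, the function $V\mapsto\dim(V\cap T_q)$ is supermodular. Hence
$$f(V+V')+f(V\cap V')\ge f(V)+f(V').$$
It follows that the maximizers of $f(V)-\frac pM\dim V$ are closed under sums. Let $V_*$ be the largest one.

Invertible linear substitutions of $\xi$, and multiplications by $e^q$ with $q\in\mathcal Q$, permute the spaces $T_q$. They therefore preserve $f$ and fix $V_*$. This has three consequences.

- Invariance under scalings makes $V_*$ graded.
- The forms of a given degree are an irreducible $GL_d(\mathbb R)$-module, so each graded piece of $V_*$ is zero or full.
- Differentiating the action of $e^{\epsilon\xi_1}$ at $\epsilon=0$ shows that $V_*$ is closed under multiplication by $\xi_1$.

Thus $V_*$ consists of all series of order greater than $i$, for some $0\le i\le r$. Then $\dim V_*=M-M_i$. Since $p\le M$,
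$$f(V_*)=\max(p-M_i,0)\le p\,(1-M_i/M).$$
The maximum is therefore at most zero, which proves (6).

**Step 2: Greedy choice.** By (6), adding a suitable $T_q$ to a subspace multiplies its codimension in $\mathcal M$ by at most $1-p/M$. Starting from zero, choose $q_1,\dots,q_k$ in this way, and let $h_i=h_i\big(\sum_a\mathcal Q\,e^{q_a}\big)$. Since $n\le M$,
$$\sum_{i\le r}h_i\ge M\big(1-e^{-n/M}\big)\ge(1-e^{-1})\,n .$$

**Step 3: Most of this sum lies in a few degrees.** Let $x=(r-1+d)/d\ge1$. Minimality of $r$ gives
$$n\ge\binom{r-1+d}{d}\ge x^d .$$
For $1\le i\le r-1$,
$$\binom{i-1+d}{d}\Big/\binom{i+d}{d}=1-\frac d{i+d}\le e^{-1/x}.$$
Put $L=\lceil2x\rceil$. The degrees $i\le r-1-L$, if there are any, contribute at most $\binom{r-1-L+d}{d}\le e^{-2}n$ to the sum. At most $L+1\le4x\le4n^{1/d}$ degrees remain. One of them, say $s$, has
$$h_s\ge\frac{(1-e^{-1}-e^{-2})\,n}{4n^{1/d}}\ge\frac{n^{1-1/d}}9 .$$
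Finally, $s\ge1$ because $h_0=0$, and $s+1\le r+1\le dx\le dn^{1/d}$. ∎

### B.3 Appendix - Projected densities near a standard Gaussian

**Lemma 1.** *Consider univariate Gaussian mixture densities $\pi_{t,z}$ with fixed weights. Suppose that the means and variances are polynomials in $(t,z)$, of bounded degree and with bounded coefficients, and that they equal $0$ and $1$ at $t=0$. There is $t_0>0$ such that the following hold uniformly for $|t|\le t_0$ and $|z|\le1$.*

- *(a) Let $\psi_t$ be a linear combination of such densities or of their first $z$-derivatives, with bounded coefficients that do not depend on $t$. Let $b\ge1$ be an integer. If $\int e^{\lambda y}\psi_t(y)\,dy=O(t^b)$ as $t\to0$ for each real $\lambda$, then $|\psi_t(y)|\le C|t|^be^{-y^2/3}$.*
- *(b) If two such densities differ by at most $\eta\,e^{-y^2/3}$ at every $y$, their Kullback-Leibler divergence is at most $C\eta^2$.*

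*Proof.* Choose $t_0$ so that all means lie in $[-1,1]$ and all variances in $[0.9,1.1]$. Then $\pi_{t,z}(y)\ge ce^{-0.6y^2}$, and each partial derivative in $(t,z)$ is at most $Ce^{-y^2/3}$ in absolute value.

In (a), the $t$-derivatives of $\psi_t$ at $0$ of order below $b$ have zero Laplace transform, so they vanish. Taylor's theorem gives the bound.

In (b), the divergence is at most the $\chi^2$-divergence. That is at most $C\eta^2\int e^{-(2/3-0.6)y^2}dy$. ∎

### B.4 Appendix - Proof of Proposition 3 (Adaptive lower bound)

**Step 1: A local family.** Take $q_a$, $s$ and $\mathcal T$ from Proposition 2, so that $h_s(\mathcal T)\ge K+1$. Choose
$$f^{(l)}=\sum_aq_{la}\,e^{q_a}\in\mathcal T,\qquad q_{la}\in\mathcal Q,\quad l=0,\dots,K,$$
of order $s$, with linearly independent leading forms $G_0,\dots,G_K$. For $z\in\mathbb R^{K+1}$, let $P_{t,z}$ have moment generating function
$$e^{|\xi|^2/2}\cdot\frac1k\sum_{a=1}^k\exp\Big(q_a(t\xi)+\sum_lz_l\,q_{la}(t\xi)\Big).\tag{7}$$
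For $|z|\le1$ and small $t$, this is an equal-weight member of $\mathcal G_\nu$. The derivative of (7) in $z_l$ at $z=0$ is $e^{|\xi|^2/2}f^{(l)}(t\xi)/k$.

For a small constant $\epsilon>0$, set
$$\rho=\epsilon N^{-1/4},\qquad t=\rho^{1/(s+1)},\qquad\sigma=\rho\big/\sqrt{10(K+1)}.$$

**Step 2: A direction sees one linear functional of $z$.** Let $\pi^u_{t,z}$ be the density of $u\cdot X$ under $P_{t,z}$, and put $g(u)=(G_0(u),\dots,G_K(u))$. Suppose $|z|,|z'|\le\rho$ and $z\cdot g(u)=z'\cdot g(u)$. Taylor expansion in $z$ gives
$$\pi^u_{t,z}-\pi^u_{t,z'}=(z-z')\cdot\nabla_z\pi^u_{t,0}+O\big(\rho^2e^{-y^2/3}\big).$$
The first term has Laplace transform
$$\frac1k\,e^{\lambda^2/2}\sum_l(z_l-z_l')\,f^{(l)}(t\lambda u).$$
As a function of $t$ with $z,z'$ held fixed, this vanishes to order at least $s+1$, because its $t^s$ coefficient is proportional to $(z-z')\cdot g(u)=0$. By Lemma 1(a), the first term is $O(\rho\,t^{s+1}e^{-y^2/3})=O(\rho^2e^{-y^2/3})$. Lemma 1(b) now gives, uniformly in $u$,
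$$\mathrm{KL}\big(\pi^u_{t,z}\,\|\,\pi^u_{t,z'}\big)\le C\rho^4=C\epsilon^4/N.\tag{8}$$

**Step 3: An idealized experiment.** Let $\Pi_u$ be the orthogonal projection onto the span of $g(u)$. In the idealized experiment, direction $u$ returns a draw from $\pi^u_{t,\Pi_uz}$ if $|\Pi_uz|\le\rho$, and from $\pi^u_{t,0}$ otherwise.

Give $z$ the prior $\mathcal N(0,\sigma^2I_{K+1})$. Condition on the whole transcript, including the learner's randomness. The likelihood depends on $z$ only through its inner products with at most $K$ vectors $g(u)$. Along a unit vector orthogonal to all of them, the posterior of $z$ is therefore still $\mathcal N(0,\sigma^2)$. So every estimator $\hat z$ has
$$\Pr\big(|\hat z-z|\ge\sigma/2\big)\ge\Pr\big(|\mathcal N(0,1)|\ge1/2\big)>0.6 .$$
By Markov's inequality, $\Pr(|z|>\rho)\le0.1$. Hence for some fixed $z$ with $|z|\le\rho$, this error has probability at least $0.5$ in the idealized experiment.

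For that $z$, (8) and the chain rule bound the divergence between the real and idealized transcripts by $C\epsilon^4$. Choose $\epsilon$ so that this is at most $1/50$. By Pinsker's inequality, the two transcripts are within $0.1$ in total variation. So in the real experiment with $P=P_{t,z}$,
$$\Pr\big(|\hat z-z|\ge\sigma/2\big)\ge0.4 .\tag{9}$$

**Step 4: From $\hat P$ to $\hat z$.** Let $\varphi_{t,z}$ be the characteristic function of $P_{t,z}$. By (7), uniformly for $|\xi|\le1$ and $|z|\le\rho$,
$$\varphi_{t,z}(\xi)-\varphi_{t,0}(\xi)=\frac{(\mathrm it)^s}{k}\,e^{-|\xi|^2/2}\sum_lz_lG_l(\xi)+O(\rho^2).$$
Choose $K+1$ points in the unit ball at which the matrix of values of the $G_l$ is invertible. At these points, replace $\varphi_{t,z}$ by the characteristic function of $\hat P$ and drop the error term. Solve the resulting linear system for $z$, and let $\hat z$ be the real part of the solution.

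Characteristic functions differ by at most twice the total variation distance. Therefore
$$|\hat z-z|\le Ct^{-s}\big(\mathrm{TV}(\hat P,P_{t,z})+\rho^2\big).$$
For large $N$ we have $Ct^{-s}\rho^2=Ct\rho\le\sigma/4$. Apply (9) to this estimator. For some $|z|\le\rho$, with probability at least $0.4$,
$$\mathrm{TV}(\hat P,P_{t,z})\ge c\,t^s\rho=c\,\rho^2/t\ge c\,N^{-1/2+1/(4s+4)}.$$
Since $s+1\le dn^{1/d}$, the proposition follows. ∎

### B.5 Appendix - Proofs of Theorem 2 (The plane) and Proposition 4

**Lemma 2.** *Let $F=\sum_ac_ae^{\mu_a\cdot\xi}$ have at most $k$ positive and at most $k$ negative coefficients, and finite order $s\ge1$. Suppose $F(\lambda u_j)=O(\lambda^b)$ as $\lambda\to0$ for every $j\le K$, where $b\ge1$ is an integer. Then every learner confined to $u_1,\dots,u_K$ has worst-case expected error $\Omega(N^{-s/(2b)})$ on $\mathcal G_1$.*

*Proof.* Since $F(0)=0$, we may rescale so that the positive and the negative coefficients each have total mass $1$. They define two location mixtures $P_t$ and $P_t'$ with means $t\mu_a$. Their moment generating functions differ by $e^{|\xi|^2/2}F(t\xi)$.

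Evaluating characteristic functions at a point where $F_s\ne0$ gives $\mathrm{TV}(P_t,P_t')\ge ct^s$ for small $t>0$. By Lemma 1, their projections on each $u_j$ have divergence at most $Ct^{2b}$.

Take $t=\epsilon N^{-1/(2b)}$ with $\epsilon$ small. The two transcripts are then within $1/2$ in total variation. Le Cam's two-point bound gives expected error at least $ct^s$ under one of the two mixtures. ∎

**Proof of Proposition 4.** By the choice of $s$, some nonzero form $G$ of degree $s\ge1$ vanishes at every $u_j$. Consider the following $Kb+1$ linear functionals on series:

- the Taylor coefficients of order below $b$ along each of the $K$ directions;
- one coefficient of degree $s$ at which $G$ is nonzero.

The exponentials $e^{\mu\cdot\xi}$ span every space of truncated series. So some combination $F$ of at most $Kb+1\le k+1$ exponentials agrees with $G$ on all these functionals.

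Then $F(\lambda u_j)=O(\lambda^b)$, and the order of $F$ is between $1$ and $s$. Its coefficients sum to zero, so each sign occurs at most $k$ times. Lemma 2 gives the bound. For $d=2$ we have $s=K$ and $b\ge k/(2K)$, so $s/(2b)\le K^2/k$. ∎

**Proof of Theorem 2.** Corollary 1 with $K=\lfloor\sqrt{8k}\rfloor$ gives the upper bound.

For the lower bound, fix any $K$ directions with $1\le K\le\sqrt{8k}-3$. Let $G$ be a product of $K$ nonzero linear forms, one vanishing at each direction. Let $g_1,g_2$ be the coprime forms given by Sylvester's theorem (Appendix B.1, Step 6). Their degrees satisfy $1\le r_1\le r_2$ and $r_1+r_2=K+2$.

**Step 1: Two curves with only real intersections.** Up to constants, factor $g_1$ and $g_2$ into real linear forms and positive definite quadratic forms of determinant $1$. Replace each linear factor $\ell$ by $\ell-\epsilon$, and each quadratic factor $B$ by $B-1-\epsilon$. Use a separate small $\epsilon$ for each factor, counted with multiplicity. This gives polynomials $f_1,f_2$ whose top-degree parts are $g_1,g_2$.

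Consider one component of $\{f_1=0\}$ and one of $\{f_2=0\}$.

- Two lines are not parallel, by coprimality, so they cross once.
- A line passes close to the origin, so it crosses an ellipse transversally twice.
- Two ellipses are, at $\epsilon=0$ and in suitable coordinates, $x^2+y^2=1$ and $\kappa x^2+y^2/\kappa=1$, with $\kappa\ne1$ by coprimality. They cross transversally four times, and this persists for small $\epsilon$.

For generic small values of the $\epsilon$'s, none of these points lies on a third component. So $f_1=f_2=0$ has $r_1r_2$ distinct real solutions $\mu_a$, and the Jacobian determinant $J$ of $(f_1,f_2)$ is nonzero at each.

**Step 2: A sum of exponentials whose leading form is a multiple of $G$.** We use the Euler-Jacobi formula (Griffiths and Harris, 1978, Chapter 5):

> If plane curves of degrees $r_1,r_2$ meet transversally in $r_1r_2$ affine points $\mu_a$, then $\sum_a\phi(\mu_a)/J(\mu_a)=0$ for every polynomial $\phi$ of degree at most $r_1+r_2-3$.

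Put $c_a=1/J(\mu_a)$ and $F=\sum_ac_ae^{\mu_a\cdot\xi}$. The formula says that $F$ has order at least $K$. The order is exactly $K$, because $\deg J\le K$ and $\sum_ac_aJ(\mu_a)\ne0$.

Also $f_i(\partial)F=0$ for $i=1,2$. The part of this identity of degree $K-r_i$ reads $g_i(\partial)F_K=0$, which holds trivially if $r_i>K$. By Sylvester's theorem, $F_K$ is a multiple of $G$. Hence $F(\lambda u_j)=O(\lambda^{K+1})$ for every $j$.

**Step 3: The signs are balanced.** The sum $\sum_a\operatorname{sign}J(\mu_a)$ is the winding number of $(f_1,f_2)$ on a large circle. This equals the winding number of $(g_1,g_2)$ there. Since $g_1$ has at most $2r_1$ zeros on the circle, the winding number is at most $r_1$ in absolute value. So the number of $c_a$ of each sign is at most
$$\frac{r_1r_2+r_1}{2}=\frac{r_1(r_2+1)}2\le\frac{(K+3)^2}{8}\le k .$$

Lemma 2, with $s=K$ and $b=K+1$, gives worst-case error $\Omega(N^{-K/(2K+2)})$. So no fixed design with at most $\sqrt{8k}-3$ directions attains the parametric rate. ∎
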